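# A Strong Converse for Adaptivity to Smoothness in $\mathcal X$-armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Locatelli and Carpentier (2018) showed that no continuum-armed bandit strategy has minimax expected regret on two smoothness classes at once. We strengthen their theorem: over *any number* of sufficiently separated classes, the worst-case *probabilities* of meeting the regret targets sum to at most $1+o(1)$. We prove that this is the only obstruction, which determines all attainable combinations of regret exponents and confidence levels. The result extends to a learner who receives one of $k$ messages from an all-knowing oracle, together with an approximation of the optimal reward. For every $k$ and every precision, we compute the price of adaptation up to logarithmic factors. It stays polynomial for any fixed number of bits from the oracle.

**Keywords:** continuum-armed bandits, adaptivity, strong converse, extra-information

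## 1. Introduction

A bandit learner has to decide how long to keep looking for better arms. When the arms form a continuum, the right answer depends on how narrow a peak of the reward function can be. Observations say little about this until such a peak has been found.

**Continuum-armed bandits.** Let the mean reward $f$ on $[0,1]^d$ have smoothness $\alpha$, and let its $\Delta$-optimal set have volume $O(\Delta^\beta)$. When $\alpha$ is known, the minimax regret after $n$ pulls is $n^{1-u}$ up to logarithms, where $u=\alpha/(2\alpha+d-\alpha\beta)$. See Kleinberg (2004), Auer et al. (2007), Bubeck et al. (2011) and Locatelli and Carpentier (2018).

**Adaptivity in bandits.** The main result of Locatelli and Carpentier (2018), their Theorem 3, is a trade-off between two classes. A small enough bound $R$ on the expected regret over a smooth class forces expected regret of order $nR^{-\alpha/(\alpha+d-\alpha\beta)}$ over a rougher class of smoothness $\alpha$. Without a margin condition, Hadiji (2019) matched this bound for all $\alpha$ simultaneously and found the admissible rates for the expected regret. Krishnamurthy et al. (2019) and Liu et al. (2021) treat unknown Lipschitz constants and higher-order smoothness. Zhu and Nowak (2020) and Ji et al. (2026) prove similar trade-offs for an unknown number of optimal arms.

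The lower bounds in these works compare two classes at a time. They leave open whether one strategy could be nearly minimax on every class with probability $1/2$. They also cannot exclude that one well-chosen bit about $f$ restores adaptivity, since one bit separates two classes.

**Adaptivity in statistics.** Two-point trade-offs are also the classical tool against adaptation in estimation (Brown and Low, 1996). Our inequality is closer in form to a strong converse in coding theory (Wolfowitz, 1957), as it drives the probability of success to zero.

**Learning with extra-information.** Exact knowledge of the optimal reward makes adaptation possible (Locatelli and Carpentier, 2018, Theorem 4; see also Zhu and Nowak, 2020). To our knowledge, the precision that this requires has not been determined. Counting the bits sent by an unrestricted oracle is standard for online algorithms (Emek et al., 2011), and Shufaro et al. (2024) relate bits of information to regret in bandits. We ask how such bits affect the price of adaptation.

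### 1.1. Contributions and Outline

- Our main result, Theorem 1, is a non-asymptotic bound on a sum of success probabilities over $m$ smoothness classes. The case $m=2$ already gives Theorem 3 of Locatelli and Carpentier (2018), up to constants.
- Theorem 2 shows that this bound describes exactly which exponents can be guaranteed with which probabilities, with or without extra-information.
- Theorem 3 gives the price of adaptation in expected regret with $k$ messages and an approximate optimal reward. When $u$ ranges over $(0,1/2]$ and only the message is available, the price is $n^{1/16},n^{1/25},n^{25/841},\dots$ for $k=1,2,3,\dots$, up to logarithms.

Section 2 describes the setting and the strategy behind our upper bounds. Section 3 presents the strong converse, and Section 4 the matching results. Proofs are in the appendices.

## 2. Preliminaries

### 2.1. Objective

The horizon $n\ge2$ is known. At time $t$ the learner picks $X_t\in[0,1]^d$, as a measurable function of the past and of a random seed. It observes $Y_t=f(X_t)+\epsilon_t$, where $f:[0,1]^d\to[0,1]$ and the $\epsilon_t$ are independent standard Gaussians. Our upper bounds only use that the noise is conditionally centered and 1-sub-Gaussian. We write
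$$M(f)=\sup f,\qquad g=M(f)-f,\qquad R_n=\sum_{t=1}^n g(X_t),$$
and call $g(x)$ the *gap* of $x$. Distances are taken in the sup norm, denoted $|\cdot|$.

A *hint of precision* $n^{-\eta}$, with $\eta\in[0,1/2]$, is a number $\widetilde M$ given to the learner such that $|\widetilde M-M(f)|\le n^{-\eta}$. Guarantees must hold for every such number. The case $\eta=0$ amounts to having no hint, because $\widetilde M=3/4$ is then always valid.

### 2.2. Assumptions

We use the classes of Locatelli and Carpentier (2018).

**Definition 1.** *The class $\mathcal P(\alpha,\beta)$ consists of the measurable $f:[0,1]^d\to[0,1]$ such that*
$$g(y)\le g(x)+\max\{g(x),|x-y|^\alpha\}\quad\text{for all }x,y,\tag{1}$$
$$\operatorname{vol}\{x:g(x)\le\Delta\}\le B\Delta^\beta\quad\text{for all }\Delta>0.\tag{2}$$

Throughout, we fix $\beta\ge0$ and a largest smoothness $\gamma>0$ with $\gamma\beta\le d$. The unknown $\alpha$ ranges over $(0,\gamma]$. We also fix $B\ge B_0(d,\beta,\gamma)$, where $B_0$ is given in Appendix B.1. For $\beta=0$, any $B\ge1$ will do. Constants may depend on $d,\beta,\gamma,B$ and on nothing else. Set
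$$\kappa(\alpha)=1+\frac d\alpha-\beta\ \ge 1,\qquad u(\alpha)=\frac1{1+\kappa(\alpha)},\qquad \bar u=u(\gamma)\le\frac12 .$$
The map $u$ is an increasing bijection from $(0,\gamma]$ onto $(0,\bar u]$. We have $\bar u=1/2$ when $\gamma\beta=d$.

### 2.3. A strategy with an exploration budget

Our positive results rest on one strategy, described in Appendix A.1. It takes a hint and an exploration budget $b_0$, and uses none of $\alpha$, $\beta$, $B$.

**Proposition 1.** *Let $b_0\in[\sqrt n,n]$ and $f\in\mathcal P(\alpha,\beta)$. Given a hint of precision $n^{-\eta}$, the strategy satisfies, with probability at least $1-1/n$,*
$$R_n\le C(\log n)^7\big(b_0+n^{1-u(\alpha)}\big)+Cn\min\big\{n^{-\eta},\,b_0^{-1/\kappa(\alpha)}\big\}.$$

For $\beta=\eta=0$ this is the rate of Hadiji (2019). For $\eta=1/2$ and $b_0=\sqrt n$, it is the rate that Locatelli and Carpentier (2018) obtain with $M(f)$ known.

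## 3. Adaptivity over many smoothness classes

### 3.1. A strong converse for cumulative regret

For a prior $\nu$ on reward functions, $\mathbb P_\nu$ denotes probability when $f$ is first drawn from $\nu$.

**Theorem 1 (Strong converse).** *There is a constant $C_0=C_0(\gamma)\ge5$ with the following property. Let $\gamma\ge\alpha_1\ge\dots\ge\alpha_m>0$. Let $r_1,\dots,r_m>0$ satisfy $r_j\ge2r_{j-1}$ for $j\ge 2$, and $r_m\le n/C_0$. Then there are finitely supported priors $\nu_j$ on $\mathcal P(\alpha_j,\beta)$ such that every strategy satisfies*
$$\sum_{j=1}^m\mathbb P_{\nu_j}(R_n\le r_j)\ \le\ 1+8^dm\sum_{j=2}^m\big(r_{j-1}+\sqrt n\big)\Big(\frac{C_0r_j}{n}\Big)^{\kappa(\alpha_j)}.\tag{3}$$
*Every $f$ in the support of these priors has $|M(f)-3/4|\le5r_m/n$.*

To read (3), fix distinct $\alpha_j$ and let $r_j$ be $n^{1-u(\alpha_j)}$ times any power of $\log n$. The $j$-th error term is then $\tilde O(n^{u(\alpha_j)-u(\alpha_{j-1})})$, which vanishes. So on one of the $m$ classes, the strategy is nearly minimax with probability at most $1/m+o(1)$. A learner who draws $j$ uniformly and trusts that $\alpha=\alpha_j$ does equally well.

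Two classes and Markov's inequality give back the earlier theorem.

**Corollary 1.** *There is $c>0$ such that the following holds for all $\alpha\le\gamma$. Suppose that $\mathbb E_f[R_n]\le R$ on $\mathcal P(\gamma,\beta)$, where $R\ge\sqrt n$ and $R^{1+1/\kappa(\alpha)}\le cn$. Then*
$$\sup_{f\in\mathcal P(\alpha,\beta)}\mathbb E_f[R_n]\ge c\,nR^{-\alpha/(\alpha+d-\alpha\beta)}.$$

The condition $R\ge\sqrt n$ only affects constants, as the minimax regret is at least of order $\sqrt n$.

**Example.** Theorem 1 says more even for two classes. Let $d=\beta=\gamma=1$. Suppose a strategy has regret $\tilde O(\sqrt n)$ with probability $1-1/n$ on $\mathcal P(1,1)$. Then on some problem in $\mathcal P(1/2,1)$, it reaches the minimax rate $\tilde O(n^{2/3})$ with probability only $\tilde O(n^{-1/6})$.

### 3.2. Discussion

Locatelli and Carpentier (2018) hide a rough peak in a suboptimal plateau. We iterate their idea, with $m$ plateaus at different depths and one more peak at each level. The plateaus are arranged so that $B$ does not grow with $m$. We change measure only on the event that the strategy meets an earlier target. This removes any assumption on the expected regret and yields the leading constant $1$.

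Two features of Theorem 1 matter for extra-information. The priors do not depend on the strategy, so (3) can be summed over the strategies among which an oracle chooses. The maxima are also close together, so a single hint is valid for all the functions involved.

When $\gamma\le1$, the functions in our construction are Hölder in the usual sense. All our results then also hold with (1) replaced by $|f(x)-f(y)|\le|x-y|^\alpha$. As in the original theorem, $\beta$ is common to all classes. We do not characterize guarantees that mix several values of $\beta$, and we have not optimized constants or logarithms.

## 4. Learning with limited extra-information

### 4.1. Description of the setting

A *$k$-advised strategy* consists of strategies $\pi_1,\dots,\pi_k$ with a common seed, and an oracle that selects the one to be played. The selection may depend on $f$, the hint, the seed, and even the whole noise sequence. For $k=1$ this is an ordinary strategy.

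The definition covers any message with $k$ values sent before the game. With $k=2^q$, it also covers $q$ yes/no questions asked during the game: $\pi_i$ is the learner run with the $i$-th string of answers. Our lower bounds hold in this generality. Our upper bounds use a single initial message that does not depend on the noise.

### 4.2. Attainable exponents and confidence levels

A *requirement* is a triple $(\alpha,\theta,p)$ with $\alpha\in(0,\gamma]$, $\theta\in[1-u(\alpha),1]$ and $p\in[0,1]$. A set of requirements, possibly infinite, is *attainable* if a single sequence of $k$-advised strategies, given a hint of precision $n^{-\eta}$, satisfies
$$\liminf_{n\to\infty}\ \inf_{f\in\mathcal P(\alpha,\beta),\,\widetilde M}\ \mathbb P_f\big(R_n\le n^{\theta+\zeta}\big)\ge p$$
for each of them and for every $\zeta>0$. The *window* of a requirement is the interval
$$J(\alpha,\theta)=\big[(1-\theta)\kappa(\alpha),\ \theta\big].$$
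It always contains the minimax exponent $1-u(\alpha)$.

**Theorem 2.** *Fix $k\ge1$ and $\eta\in[0,1/2]$. A set of requirements is attainable if and only if $\sum_jp_j\le k$ for every finite subfamily $(\alpha_j,\theta_j,p_j)_j$ with pairwise disjoint windows and with all $\theta_j<1-\eta$.*

Without extra-information, this gives the best confidence with which one can stay within a factor $n^\rho$ of the minimax rate. Define
$$a_0=1,\qquad a_{i+1}=a_i+1/a_i,\qquad \rho_i=(\bar u/a_i)^2 .$$

**Corollary 2.** *Let $k=1$, $\eta=0$ and $\rho>0$. Let $K$ be the least $i\ge1$ with $\rho_i\le\rho$. The requirements $(\alpha,\min\{1,1-u(\alpha)+\rho\},p)$, for $\alpha\in(0,\gamma]$, are jointly attainable if and only if $p\le1/K$.*

The optimal confidence thus takes only the values $1,\frac12,\frac13,\dots$, and tends to $0$ with $\rho$.

### 4.3. The price of adaptation

We return to the expected regret. The price of adaptation is
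$$\Pi_n(k,\eta)=\inf\ \sup_{\alpha\le\gamma}\ \sup_{f\in\mathcal P(\alpha,\beta),\,\widetilde M}\ \frac{\mathbb E_f[R_n]}{n^{1-u(\alpha)}},$$
where the infimum is over $k$-advised strategies with a hint of precision $n^{-\eta}$. For $\eta\in[0,\bar u)$ and $\rho>0$, set
$$F_\rho(v)=v+\rho/v,\qquad v_0=\max\{\sqrt\rho,\ \eta+\rho\},\qquad v_{i+1}=F_\rho(v_i).\tag{4}$$
The function $F_\rho$ increases on $[\sqrt\rho,\infty)$. Hence $v_k$ is continuous and strictly increasing in $\rho$, with range $(\eta,\infty)$. Let $\rho_k(\eta)$ be the unique $\rho$ for which $v_k=\bar u$.

**Theorem 3.** *Let $k\ge1$, $\eta\in[0,\bar u)$ and $\rho=\rho_k(\eta)$. Then $\Pi_n(k,\eta)\le C(\log n)^7n^{\rho}$. If $n^\rho\ge2$, then also $\Pi_n(k,\eta)\ge c\,k^{-4}n^{\rho}$. The exponent satisfies*
$$\rho_k(0)=\frac{\bar u^2}{a_k^2},\qquad \frac{\bar u^2-\eta^2}{3k+1}\le\rho_k(\eta)\le\frac{\bar u^2-\eta^2}{2k}.\tag{5}$$

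Here $k$ and $\eta$ may depend on $n$. The condition $n^\rho\ge2$ forces $k=O(\log n)$, so the two bounds match up to logarithms. In particular,
$$\Pi_n(k,\eta)\text{ is at most polylogarithmic}\iff \frac{\bar u-\eta}{k}=O\Big(\frac{\log\log n}{\log n}\Big).$$
With no hint, $(1+o(1))\log_2\log n$ bits about $f$ are therefore necessary and sufficient. With no message, $M(f)$ must be known to within $\tilde O(n^{-\bar u})$, that is, to about $\bar u\log_2n$ binary digits.

**Example.** For $\bar u=1/2$ and $k=1$, solving (4) gives
$$\rho_1(\eta)=\begin{cases}1/16,&0\le\eta\le3/16,\\[2pt] \frac14\big(\sqrt{1+16\eta}-1\big)-\eta,&3/16\le\eta<1/2.\end{cases}$$
This curve joins the impossibility result of Locatelli and Carpentier (2018) to their positive result for known $M(f)$. Knowing $M(f)$ to within $n^{-3/16}$ does not improve the exponent at all.

## Appendix A. Proofs of Section 2

### A.1. The strategy

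The strategy eliminates dyadic cells, like the Subroutine of Locatelli and Carpentier (2018), by successive elimination (Even-Dar et al., 2006). From Hadiji (2019) it takes the idea of keeping fewer arms as time passes while remembering earlier output. Limiting the number of cells per depth and per precision is in the spirit of Bartlett et al. (2019).

Let $\Lambda=\lceil24\log n\rceil$ and $H=\lceil\log_2n\rceil^2$. A cell of depth $h$ is a dyadic cube of side $2^{-h}$.

**A race of length $\ell$** on a finite set of points has rounds $q=1,\dots,\ell$. In round $q$, pull each remaining point $4^q\Lambda$ times and average these new rewards. Then delete the points whose average is more than $2\cdot2^{-q}$ below the largest one. The *winner* is the point with the largest average in the last round, and that average is the *score*. If $\ell=0$, all points survive and the winner is arbitrary.

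**A pass with budget $b$** starts with an empty set $W$ of winners and with $\mathcal A_{-1,h}=\emptyset$ for all $h$. It runs phases $\ell=0,\dots,\lfloor\log_2b\rfloor$, each consisting of two steps.

1. For $h=0,\dots,H$:
   - If $h=0$, the only *candidate* is $[0,1]^d$. Otherwise the candidates are the cells of $\mathcal A_{\ell-1,h}$ and the children of the cells of $\mathcal A_{\ell,h-1}$.
   - Run a race of length $\ell$ on the centers of the candidates together with $W$. Call it race $(\ell,h)$, and add its winner to $W$.
   - Let $\mathcal A_{\ell,h}$ be the set of candidates whose centers survive. If there are more than $\lfloor b2^{-\ell}\rfloor$, keep only that many, chosen arbitrarily.
2. If $\ell\ge1$ and the last score is below $\widetilde M-n^{-\eta}-3\cdot2^{-\ell}$, raise an *alarm*: pull the last winner $\lceil b2^\ell\rceil$ times, then start a new pass with budget $2b$.

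If all phases end without an alarm, the last winner is pulled from then on. The strategy begins with a pass of budget $b_0$ and stops after $n$ pulls.

### A.2. Proof of Proposition 1

Write $M=M(f)$, $\kappa=\kappa(\alpha)$, $A=2^d16^\beta B$ and $\chi=\min\{n^{-\eta},b_0^{-1/\kappa}\}$. We may assume $n\ge2^{2+\beta}$ by enlarging $C$.

Applying (1) along a convergent maximizing sequence shows that $f$ has a maximizer $x^*$. Then $g(y)\le|y-x^*|^\alpha$ for all $y$. Fix nested cells $C_h^*\ni x^*$, one for each depth $h$.

A pass with budget $2b$ starts only after $\lceil b2^\ell\rceil\ge2b$ pulls. So every budget used lies in $[b_0,n]$.

**Step 1: A favorable event.** The point and the size of each batch of pulls are determined by the past. An average in round $q$ therefore errs by more than $2^{-q-1}$ with conditional probability at most $2e^{-\Lambda/8}\le2n^{-3}$. There are at most $n$ batches, so with probability at least $1-1/n$ no such error occurs. We work on this event.

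Consider a race of length $\ell$, and let $\mu$ be the largest value of $f$ among its points.

- (a) A point with $f\ge\mu-2^{-\ell}$ is never deleted, since its average in round $q$ is within $2^{-\ell}+2^{-q}$ of the largest.
- (b) The best point is thus always present, so any survivor of round $q$ has $f\ge\mu-3\cdot2^{-q}$.
- (c) For $\ell\ge1$, the score is within $2^{-\ell-1}$ of both $\mu$ and the winner's value. So the winner has $f\ge\mu-2^{-\ell}$.

The lower bounds on $f$ in (b) and (c) hold trivially for $q=0$ and $\ell=0$.

**Step 2: Tracking the maximizer.** Fix a pass with budget $b$. Call $\ell$ *safe* if $A2^{\ell\kappa}\le b$. Since $A,\kappa\ge1$,
$$\ell\text{ unsafe}\ \Longrightarrow\ 2^{-\ell}<Ab^{-1/\kappa}.\tag{6}$$
Let $h_\ell=\lceil\ell/\alpha\rceil$. As $1/\alpha\le(1+\beta)\kappa$, a safe $\ell$ has $h_\ell\le(1+\beta)\log_2n+1\le H$.

We claim that for safe $\ell$, the cell $C^*_{h_\ell}$ is a candidate in race $(\ell,h_\ell)$. This is clear for $\ell=0$. Assume it for $\ell$, and let $\ell+1$ be safe.

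Suppose $C_h^*$ is a candidate in race $(\ell,h)$, where $h_\ell\le h\le h_{\ell+1}$. Its center has gap at most $2^{-h\alpha}\le2^{-\ell}$, so it survives by (a). By (b), all surviving centers have gap at most $4\cdot2^{-\ell}$. By (1), their cells lie in $\{g\le8\cdot2^{-\ell}\}$. By (2), the number of these cells is at most
$$B(8\cdot2^{-\ell})^\beta2^{hd}\le A2^{(\ell+1)(\kappa-1)}\le b2^{-\ell-1}.$$
The cap is not exceeded, so $C_h^*\in\mathcal A_{\ell,h}$. Induction on $h$ gives $C^*_{h_{\ell+1}}\in\mathcal A_{\ell,h_{\ell+1}}$, which proves the claim.

By (c), for safe $\ell$, race $(\ell,h_\ell)$ and all later races of the pass have
$$M-\mu\le2\cdot2^{-\ell}.\tag{7}$$
In particular, the last score of a safe phase $\ell\ge1$ is at least $M-3\cdot2^{-\ell}$. So no safe phase raises an alarm.

**Step 3: Every race contains a good point.** Consider a race in phase $\ell\ge1$. Let $\ell'$ be the minimum of $\ell$ and the first unsafe index. Then $M-\mu\le4\cdot2^{-\ell'}$, by (7) for phase $\ell'-1$, or trivially if $\ell'=0$. By (6),
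$$M-\mu\le4\max\{2^{-\ell},Ab^{-1/\kappa}\}.$$
Moreover, phase $\ell-1$ raised no alarm. Its last winner thus has gap at most $2n^{-\eta}+8\cdot2^{-\ell}$, by (c), or trivially if $\ell=1$. This winner belongs to $W$. Combining the two bounds,
$$M-\mu\le8\cdot2^{-\ell}+4A\chi.\tag{8}$$

**Step 4: The regret of a pass.** By (b), (c) and (8), a pull in round $q$ has gap at most $14\cdot2^{-q}+4A\chi$. A winner in phase $\ell$ has gap at most $9\cdot2^{-\ell}+4A\chi$. The terms $4A\chi$ contribute at most $4An\chi$ over the whole game, and we now bound the rest.

A pass has $O(\log^3n)$ races. Since $b2^{-\ell}\ge1$, a race in phase $\ell$ has at most $(2+2^d)b2^{-\ell}+|W|=O(b2^{-\ell}\log^3n)$ points. Each point costs at most
$$\sum_{q\le\ell}4^q\Lambda\cdot14\cdot2^{-q}=O(2^\ell\log n).$$
The races of a pass therefore cost $O(b\log^7n)$. The pulls following an alarm cost at most $18b$. Those following the final phase cost at most $18n/b\le18b$.

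**Step 5: Conclusion.** Suppose a pass with budget $b$ is followed by another. Its alarm occurred in an unsafe phase $\ell$, and $b2^\ell\le n$. By (6), $b^{1+1/\kappa}\le An$, so $b\le An^{1-u(\alpha)}$. As budgets double, their sum is at most $2\max\{b_0,2An^{1-u(\alpha)}\}$. Summing Step 4 over the passes completes the proof. ∎

## Appendix B. Proofs of Section 3

### B.1. Proof of Theorem 1

Set
$$s=1-2^{-1/\gamma},\qquad c_0=\frac{s^\gamma}2,\qquad C_0=\frac{20}{c_0}\Big(\frac4s\Big)^\gamma,\qquad B_0=2\Big(\frac5s\Big)^d\Big(\frac4{c_0}\Big)^\beta .$$
We use two lemmas.

**Lemma 1.** *Let $g$ be a minimum of finitely many functions $\varphi(x)=t+c'\operatorname{dist}(x,S)^{\alpha'}$, each with its own $t\ge0$, $c'\in[0,c_0]$, $\alpha'\in[\alpha,\gamma]$ and nonempty $S\subset[0,1]^d$. Then $g$ satisfies (1).*

**Proof.** The right side of (1) increases with $g(x)$, so (1) is preserved under minima. It suffices to treat one $\varphi$. Let $a=\operatorname{dist}(x,S)$, $r=|x-y|$ and $s'=1-2^{-1/\alpha'}\ge s$. Then $\varphi(y)\le t+c'(a+r)^{\alpha'}$.

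If $r\le s'(a+r)$, then $(a+r)^{\alpha'}\le2a^{\alpha'}$, so $\varphi(y)\le2\varphi(x)$. Otherwise $c'(a+r)^{\alpha'}\le c_0s^{-\gamma}r^{\alpha'}\le r^\alpha$, so $\varphi(y)\le\varphi(x)+r^\alpha$. ∎

**Lemma 2.** *Let $h_1,\dots,h_K$ take values in $[0,a]$ and be nonzero on pairwise disjoint subsets of $Q$. Let $N$ be the number of pulls in $Q$. For any strategy and any event $U\subset\{N\le T\}$ determined by the seed and the observations,*
$$\mathbb P_f(U)-\frac1K\sum_{i=1}^K\mathbb P_{f+h_i}(U)\le\frac{a\sqrt T+a^2T/2}{K}.$$

**Proof.** With $\epsilon_t=Y_t-f(X_t)$, the likelihood ratio of $\mathbb P_{f+h_i}$ to $\mathbb P_f$ is
$$L_i=\exp\sum_{t=1}^n\Big(h_i(X_t)\epsilon_t-\tfrac12h_i(X_t)^2\Big).$$
Let $h=\sum_ih_i$, so that $h^2=\sum_ih_i^2$. Since $1-L_i\le-\log L_i$, the quantity to bound is at most
$$\frac1K\,\mathbb E_f\Big[\mathbf 1_U\sum_{t=1}^n\Big(\tfrac12h(X_t)^2-h(X_t)\epsilon_t\Big)\Big].$$
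Let $D_t=h(X_t)$ if at most $T$ of $X_1,\dots,X_t$ lie in $Q$, and $D_t=0$ otherwise. On $U$ we have $D_t=h(X_t)$ for all $t$. Each $D_t$ is determined before $\epsilon_t$ is drawn, and $\sum_tD_t^2\le a^2T$ always. Hence $\mathbb E_f(\sum_tD_t\epsilon_t)^2\le a^2T$, and Cauchy–Schwarz concludes. ∎

**Step 1: The plateaus.** For $j=1,\dots,m$, let
$$\Delta_j=\frac{5r_j}n,\qquad\delta_j=\frac{4\Delta_j}{c_0},\qquad w_j=\delta_j^{1/\alpha_j},\qquad\tau_j=\delta_j^{1/\gamma},\qquad\sigma_j=\delta_j^{\beta/d}.$$
The bound on $r_m$ gives $\tau_m\le s/4$. Thus $\delta_j<1$, $\Delta_j\le1/8$ and $w_j\le\tau_j\le\sigma_j\le1$. Also $\tau_{j-1}\le(1-s)\tau_j$, so $\sum_{i\le j}\tau_i\le\tau_j/s$.

Put $q_j=\lceil\sigma_j/(8mw_j)\rceil$ and $q_j'=\lceil\sigma_j/(8w_j)\rceil$. With $e_0=0$ and $e_j=e_{j-1}+\tau_j+2w_jq_j$, define
$$Q_j=[e_{j-1}+\tau_j,\ e_j]\times[0,\ 2w_jq_j']^{d-1}.$$
We have
$$e_j\le\sum_{i\le j}\Big(\frac{\sigma_i}{4m}+3\tau_i\Big)\le\frac{\sigma_j}4+\frac{3\tau_j}s,$$
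and $2w_jq_j'$ obeys the same final bound. Therefore
$$Q_j\subset[0,1]^d\cap[0,4\sigma_j/s]^d,\qquad\operatorname{dist}(Q_i,Q_j)\ge\tau_j\quad\text{for }i<j.\tag{9}$$
The box $Q_j$ is tiled by $K_j$ cubes of side $2w_j$, where
$$K_j=q_j(q_j')^{d-1}\ge\frac{\delta_j^{\,1-\kappa(\alpha_j)}}{8^dm}.\tag{10}$$

**Step 2: The priors.** Draw $z_1,\dots,z_m$ independently, with $z_j$ uniform among the centers of the cubes of $Q_j$. Define
$$f_0(x)=\tfrac34-\min_{i\le m}\Big\{\Delta_i+\tfrac{c_0}2\operatorname{dist}(x,Q_i)^\gamma\Big\},$$
$$\psi_j(x)=\tfrac34+\Delta_j-c_0|x-z_j|^{\alpha_j},\qquad f_j=\max\{f_{j-1},\psi_j\}.$$
Let $\nu_j$ be the law of $f_j$. These functions take values in $[0,1]$. For $j\ge1$ we have $M(f_j)=3/4+\Delta_j$, which gives the last assertion of the theorem.

By (9) and $\frac{c_0}2\tau_j^\gamma=2\Delta_j$, we have $f_0=3/4-\Delta_j$ on $Q_j$. If $|x-z_j|\ge w_j$, then
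$$c_0|x-z_j|^{\alpha_j}\ge2\Delta_j+\tfrac{c_0}2\operatorname{dist}(x,Q_j)^\gamma,$$
so $\psi_j(x)\le f_0(x)$. It follows that:

- $f_j=3/4-\Delta_i$ on $Q_i$ for every $i>j$;
- $f_j-f_{j-1}$ vanishes outside the open cube of side $2w_j$ centered at $z_j$, and takes values in $[0,2\Delta_j]$.

**Step 3: Membership in $\mathcal P(\alpha_j,\beta)$.** The gap of $f_j$ is the minimum of the functions
$$\Delta_j+\Delta_i+\tfrac{c_0}2\operatorname{dist}(x,Q_i)^\gamma\quad(i\le m),\qquad\Delta_j-\Delta_i+c_0|x-z_i|^{\alpha_i}\quad(i\le j).$$
Lemma 1 gives (1) with $\alpha=\alpha_j$.

For (2), let $t>0$ and $\phi=(4t/c_0)^{\beta/d}$. If $4t\ge c_0$, then $B_0t^\beta\ge1$ and there is nothing to prove. Otherwise $(4t/c_0)^{1/\gamma}\le\phi$. Suppose that one of the displayed functions is at most $t$ at $x$.

If it is the second function with $i=j$, then $|x-z_j|\le\phi$. In every other case $\Delta_i\le t$, using $\Delta_j-\Delta_i\ge\Delta_i$ for $i<j$. Then $\sigma_i\le\phi$, and also $\operatorname{dist}(x,Q_i)\le\phi$. By (9), $x\in[0,5\phi/s]^d$.

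The set of points with gap at most $t$ thus has volume at most $(2^d+(5/s)^d)\phi^d\le B_0t^\beta$.

**Step 4: Disjoint success events.** Let $N_i$ count the pulls in $Q_i$. For $i\ge2$, let $T_i=r_{i-1}/\Delta_i$, and note that $T_i\le n$. The events
$$E_j=\{N_j>n/2\}\cap\bigcap_{i>j}\{N_i\le T_i\}$$
are pairwise disjoint, and their definition does not involve the $z_i$.

Suppose that $R_n\le r_j$ under $f_j$. Outside $Q_j$ we have $f_j=f_{j-1}\le3/4+\Delta_j/2$, so $n-N_j\le2r_j/\Delta_j<n/2$. For $i>j$ the gap on $Q_i$ is at least $\Delta_i$, so $N_i\le r_j/\Delta_i\le T_i$. Hence
$$\mathbb P_{\nu_j}(R_n\le r_j)\le\mathbb P_{\nu_j}(E_j).\tag{11}$$

**Step 5: Telescoping.** Let $U_j=E_1\cup\dots\cup E_j$. For $j\ge2$ we have $U_{j-1}\subset\{N_j\le T_j\}$. Condition on $z_1,\dots,z_{j-1}$ and apply Lemma 2 to $f_{j-1}$, with $Q=Q_j$ and $a=2\Delta_j$. Averaging and using (10),
$$\mathbb P_{\nu_{j-1}}(U_{j-1})-\mathbb P_{\nu_j}(U_{j-1})\le\frac{2\Delta_j(\sqrt{T_j}+r_{j-1})}{K_j}\le8^dm(r_{j-1}+\sqrt n)\,\delta_j^{\kappa(\alpha_j)}=:\mathrm{err}_j .$$
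Since $E_j$ and $U_{j-1}$ are disjoint,
$$\mathbb P_{\nu_j}(E_j)\le\mathbb P_{\nu_j}(U_j)-\mathbb P_{\nu_{j-1}}(U_{j-1})+\mathrm{err}_j .$$
Sum over $j\ge2$ and add $\mathbb P_{\nu_1}(E_1)=\mathbb P_{\nu_1}(U_1)$. This gives
$$\sum_{j=1}^m\mathbb P_{\nu_j}(E_j)\le\mathbb P_{\nu_m}(U_m)+\sum_{j=2}^m\mathrm{err}_j\le1+\sum_{j=2}^m\mathrm{err}_j .$$
Together with (11) and $\delta_j\le C_0r_j/n$, this is (3). ∎

### B.2. Proof of Corollary 1

Let $c_1=1/(40\cdot8^dC_0)$ and $c=c_1/8$. Apply Theorem 1 with $(\alpha_1,\alpha_2)=(\gamma,\alpha)$, $r_1=4R$ and $r_2=c_1nR^{-1/\kappa(\alpha)}$. The assumptions on $R$ give $2r_1\le r_2\le n/C_0$.

The error term in (3) is at most $2\cdot8^d\cdot5R\cdot C_0c_1/R=1/4$. By Markov's inequality, $\mathbb P_{\nu_1}(R_n\le r_1)\ge3/4$. Hence $\mathbb P_{\nu_2}(R_n\le r_2)\le1/2$, and $\mathbb E_{\nu_2}[R_n]\ge r_2/2$. ∎

## Appendix C. Proofs of Section 4

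Consider the setting of Theorem 1 with $5r_m/n\le n^{-\eta}$. The hint $3/4$ is then valid under all the priors. A $k$-advised strategy has $R_n\le r_j$ only if one of $\pi_1,\dots,\pi_k$ does. Applying (3) to each $\pi_i$ with this hint and taking a union bound, we get
$$\sum_{j=1}^m\mathbb P_{\nu_j}(R_n\le r_j)\le k(1+\mathrm{Err}),\tag{12}$$
where $1+\mathrm{Err}$ is the right side of (3).

### C.1. Proof of Theorem 2

**Necessity.** Take $m$ requirements with disjoint windows and $\theta_j<1-\eta$. Order the windows from left to right, so that
$$\tfrac12\le\theta_{j-1}<(1-\theta_j)\kappa(\alpha_j)\le\theta_j .$$
The $j$-th window contains $1-u(\alpha_j)$, so the $\alpha_j$ decrease.

Choose $\zeta>0$ such that $\theta_m+\zeta<1-\eta$ and $\theta_{j-1}+\zeta<(1-\theta_j-\zeta)\kappa(\alpha_j)$ for all $j\ge2$. With $r_j=n^{\theta_j+\zeta}$, inequality (12) applies for large $n$, and $\mathrm{Err}\to0$. Hence $\sum_jp_j\le k$.

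**Sufficiency.** We use the classical duality between packing and piercing intervals, followed by systematic sampling (Madow, 1949).

Call a requirement *active* if $\theta<1-\eta$. Let $G(t)$ be the supremum of $\sum_jp_j$ over finite, possibly empty, families of active requirements whose windows are disjoint and contained in $(-\infty,t]$. Then $G$ is nondecreasing, with values in $[0,k]$. For $y>0$, set
$$t(y)=\inf\big(\{t\in[\tfrac12,1-\eta]:G(t)\ge y\}\cup\{1-\eta\}\big).$$

An active requirement with window $[a,\theta]$ can be appended to any family lying strictly to the left of $a$. So $G(\theta)\ge G(a-)+p$, where $G(a-)$ is the left limit. Moreover, $t(y)\in[a,\theta]$ for every $y\in(G(a-),G(\theta)]$.

Let the seed $V$ be uniform on $(0,1]$, and put $t_i=t(V+i-1)$ for $i=1,\dots,k$. A subinterval of $(0,k]$ of length at least $p$ contains one of the points $V+i-1$ with probability at least $p$. So each active requirement has some $t_i$ in its window with probability at least $p$.

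Let $\pi_i$ be the strategy of Proposition 1 with $b_0=n^{t_i}$. Let $\alpha_f$ be the largest $\alpha\le\gamma$ with $f\in\mathcal P(\alpha,\beta)$. It exists because (1) is a closed condition in $\alpha$. The oracle selects an index $i$ minimizing $\max\{t_i,1-t_i/\kappa(\alpha_f)\}$.

Fix a requirement $(\alpha,\theta,p)$ and $f\in\mathcal P(\alpha,\beta)$. Then $1-u(\alpha_f)\le\theta$ and $\kappa(\alpha_f)\le\kappa(\alpha)$. Conditionally on $V$, Proposition 1 gives, with probability at least $1-1/n$,
$$R_n\le C(\log n)^7\big(n^{t_i}+n^\theta\big)+C\min\big\{n^{1-\eta},\,n^{1-t_i/\kappa(\alpha_f)}\big\}.$$
If the requirement is not active, then $t_i\le1-\eta\le\theta$, and the bound is $O(n^\theta\log^7n)$.

If it is active, note that $t\in J(\alpha,\theta)$ is equivalent to $\max\{t,1-t/\kappa(\alpha)\}\le\theta$. With probability at least $p$, the selected index therefore has $\max\{t_i,1-t_i/\kappa(\alpha_f)\}\le\theta$. The bound is then again $O(n^\theta\log^7n)$. ∎

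### C.2. Proof of Corollary 2

For $u=u(\alpha)$ we have $\kappa(\alpha)=1/u-1$, which gives the identity
$$(u-\rho)\kappa(\alpha)=1+\rho-F_\rho(u).\tag{13}$$
The active requirements are those with $u>\rho$. Their windows are $[1+\rho-F_\rho(u),\ 1+\rho-u]$. So for $i\ge1$, there are $i+1$ disjoint active windows exactly when there are $u_0,\dots,u_i\in(\rho,\bar u]$ with $u_l>F_\rho(u_{l-1})$ for $l=1,\dots,i$.

The function $F_\rho$ has minimum $a_1\sqrt\rho$, increases on $[\sqrt\rho,\infty)$, and maps $a_l\sqrt\rho$ to $a_{l+1}\sqrt\rho$. Such a sequence therefore forces $\bar u>a_i\sqrt\rho$, that is, $\rho<\rho_i$. Conversely, if $\rho<\rho_i$, a small perturbation of $u_l=a_l\sqrt\rho$ gives such a sequence.

The largest number of disjoint active windows is thus $K$ when $K\ge2$, and at most one when $K=1$. Theorem 2 concludes. ∎

### C.3. Proof of Theorem 3

Let $v_0<\dots<v_k=\bar u$ be given by (4) with $\rho=\rho_k(\eta)$.

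**Step 1: Upper bound.** For $i=1,\dots,k$, let $\pi_i$ be the strategy of Proposition 1 with $b_0=n^{1+\rho-v_i}$, which lies in $[\sqrt n,n]$. The oracle selects the one with the smallest expected regret for the given $f$ and hint.

Let $f\in\mathcal P(\alpha,\beta)$ and $u=u(\alpha)$. Let $i\ge1$ be the least index with $u\le v_i$. For $\pi_i$ we have $b_0\le n^{1-u+\rho}$, so it remains to check that
$$\min\{n^{-\eta},b_0^{-1/\kappa(\alpha)}\}\le n^{\rho-u}.$$
This is clear if $u\le\eta+\rho$. Otherwise, by (13), it suffices to show $v_i\le F_\rho(u)$. There are two cases.

- If $u>v_{i-1}$, this follows from the monotonicity of $F_\rho$ on $[\sqrt\rho,\infty)$.
- If not, then $i=1$ and $\eta+\rho<u\le v_0$. So $v_0=\sqrt\rho$, and $v_1$ is the minimum of $F_\rho$.

The failure event of Proposition 1 adds at most $1$ to the expected regret. Hence $\Pi_n(k,\eta)\le C(\log n)^7n^\rho$.

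**Step 2: Lower bound.** Let $m=k+1$ and $Z=4\cdot8^dC_0k^2(k+1)$. For $j=1,\dots,m$, define $\alpha_j$ and $r_j$ by
$$u_j:=u(\alpha_j)=v_{k+1-j},\qquad r_j=n^{1-u_j+\rho}/Z .$$
Then $r_j/r_{j-1}=n^{\rho/u_j}\ge n^\rho\ge2$ and $r_m/n\le n^{-\eta}/Z$. So (12) applies.

As $u_{j-1}=F_\rho(u_j)$, identity (13) gives
$$(r_{j-1}+\sqrt n)\Big(\frac{C_0r_j}n\Big)^{\kappa(\alpha_j)}\le2n^{1-u_{j-1}+\rho}\cdot\frac{C_0}Z\,n^{-(u_j-\rho)\kappa(\alpha_j)}=\frac{2C_0}Z .$$
Thus $\mathrm{Err}\le1/(2k)$, and the $k+1$ probabilities in (12) sum to at most $k+1/2$. For some $j$ we then have $\mathbb P_{\nu_j}(R_n>r_j)\ge1/(2k+2)$. It follows that
$$\Pi_n(k,\eta)\ge\frac{n^\rho}{(2k+2)Z}\ge c\,k^{-4}n^\rho .$$

**Step 3: The exponent.** For $\eta=0$ we have $v_i=a_i\sqrt\rho$, which gives the first part of (5).

In general, $v_{i+1}^2-v_i^2=2\rho+\rho^2/v_i^2$ lies in $[2\rho,3\rho]$. Also $\eta^2\le v_0^2\le\eta^2+\rho$, because $\eta+\rho\le1/2$. Summing over $i$,
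$$2k\rho\le\bar u^2-\eta^2\le(3k+1)\rho,$$
which is the second part of (5). ∎
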